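# Limits of Non-deterministic Abstraction by (γ,δ)-Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many disturbance inputs an abstraction of a stable linear system needs in order to reach a given accuracy in the sense of (γ,δ)-similarity. For abstractions with $k$ disturbances and unrestricted order, the infimum of $\gamma+\delta$ is the squared $H_\infty$ distance from the transfer matrix to the stable factorizations through $k$ channels. The singular values of the frequency response bound this distance from below, and we show that the bound can be far from attained. Consider the systems of gain at most one whose frequency response is everywhere within $\varepsilon$ of rank $q$. For each fixed $\rho>1$ and small $\varepsilon$, the worst-case number of disturbances needed to reach distance $\rho\varepsilon$ is $\Theta(q\log(1/\varepsilon))$. The constants depend only on $\rho$, and not on the order or the number of inputs and outputs. The lower bound persists, up to a factor of order $\log\log(1/\varepsilon)$, if the transfer matrix is within $\varepsilon$ of rank $q$ on the whole right half-plane. The upper bound rests on a corona theorem modulo low rank. An amplifier chain illustrates the results.

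## I. Introduction

Large engineering systems are often analyzed through abstractions of their components. An abstraction may omit details and cover their effect by disturbance inputs. Every such input is a degree of freedom that later analysis must account for, so it matters how few of them suffice.

Non-deterministic linear systems are compared exactly by simulation [2], [3], and in the supremum norm by approximate simulation [4]. Pirastehzad, van der Schaft, and Besselink [1] introduced (γ,δ)-similarity, which compares them in the $\mathcal L_2$ norm. For deterministic systems with transfer matrices $G_1$ and $G_2$, they showed that similarity implies
$$\|G_1\|_\infty^2<\gamma+\delta,\qquad \|G_1-G_2\|_\infty^2<2\delta \tag{1}$$
[1, Proposition 3]. If the abstraction has $k$ disturbances, it can cancel $k$ output directions at each frequency. One then expects (1) to hold with the $(k+1)$-th singular value in place of the largest.

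The goal of this paper is to find out how accurate this frequency-wise description is. The contributions are as follows.

First, we give the exact extension of (1) to abstractions with $k$ disturbances and unrestricted order. It replaces the norm of $G$ by $e_k(G)$, the $H_\infty$ distance from $G$ to the products of stable factors with inner dimension $k$.

Second, we construct systems for which $e_k$ is far larger than the frequency response suggests. For every list of $k+1$ singular values, $e_k$ can be arbitrarily close to their geometric mean instead of the smallest of them. A second family shows that inspecting the singular values on the whole right half-plane does not reveal the obstruction either.

Third, we prove an upper bound that holds for every system. For fixed $\rho>1$, the distance $\rho\varepsilon$ is reached with a number of disturbances proportional to
$$1+\sup_\omega\sum_j\log_+\big(\sigma_j(G(i\omega))/\varepsilon\big).$$
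This matches the lower bound. If $\|G\|_\infty\le1$ and the frequency response is within a small $\varepsilon$ of rank $q$, the worst-case number of disturbances is of order $q\log(1/\varepsilon)$ rather than $q$.

Frequency-wise low-rank approximation yields non-causal filters. This is familiar from dynamic principal components [5], whose causal counterparts have been studied in a mean-square sense [6], [7]. It also arises in finite-horizon controller factorization [8], where truncating singular values destroys causality. Those works do not bound the worst-case gain that causality costs.

The closest results in function theory are of two kinds. Pisier [9] decomposes analytic matrix functions under constraints on Schatten norms, which are convex and do not limit the rank. Operator corona theorems [10] invert functions that are bounded below throughout the disc. Lemma 1 below assumes no lower bound and controls the rank of the correction instead. To our knowledge, no bound on $e_k$ in terms of frequency-wise singular values, uniform in order and dimensions, was previously available.

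Section II defines and characterizes the abstraction problem. Sections III and IV give the lower and upper bounds. Section V presents an example, and Section VI concludes the paper.

*Notation.* For a matrix $M$, we write $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. The singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros. We set $|M|=(M^*M)^{1/2}$ and $\log_+x=\max(\log x,0)$. Signals carry the $\mathcal L_2[0,\infty)$ norm. The real, proper, stable rational matrices form $RH_\infty$. The variable $z=(1-s)/(1+s)$ identifies the right half-plane with the unit disc $\mathbb D$, whose boundary $\mathbb T$ carries normalized arc length. We denote by $H_\infty$ and $H_r$ the Hardy spaces of complex matrix functions on $\mathbb D$. Relations on $\mathbb T$ hold almost everywhere.

## II. Abstraction by (γ,δ)-Similarity

Consider systems
$$\Sigma_i:\quad \dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i,$$
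with $A_i$ Hurwitz, $x_i(0)=0$, $m$ inputs, and $p$ outputs. Let $G_i$ and $H_i$ be the transfer matrices from $u_i$ and from $d_i$ to $y_i$.

**Definition 1** ([1])**.** For $\gamma,\delta>0$, we write $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$ if there are $\varepsilon_0,\eta,\mu>0$ such that, for all $u_1,u_2,d_1\in\mathcal L_2$, some $d_2\in\mathcal L_2$ gives
$$\|y_1-y_2\|^2\le\gamma\|u_1-u_2\|^2+(\delta-\varepsilon_0)\big(\|u_1\|^2+\|u_2\|^2\big)+(\mu-\varepsilon_0)\|d_1\|^2-\eta\|d_2\|^2. \tag{2}$$

We regard $\Sigma_2$ as an abstraction of $\Sigma_1$, and we restrict only the dimension $k$ of $d_2$.

**Definition 2.** For a $p\times m$ matrix $G\in RH_\infty$, let
$$e_k(G)=\inf\big\{\|G-HK\|_\infty:\ H\in RH_\infty^{p\times k},\ K\in RH_\infty^{k\times m}\big\},\qquad f_k(G)=\sup_\omega\sigma_{k+1}(G(i\omega)).$$

The Eckart–Young theorem gives $e_k(G)\ge f_k(G)$, and both equal $\|G\|_\infty$ for $k=0$. The following result extends (1) and supplies its converse.

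**Proposition 1.** *Let $\Sigma_1$, $k\ge1$, and $\delta>0$ be given.*

a) *For $\gamma>0$, some $\Sigma_2$ with $k$ disturbances satisfies $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$ if and only if $e_k(G_1)^2<\gamma+\delta$.*

b) *Let a strictly proper $G_2\in RH_\infty$ be prescribed. Some $\Sigma_2$ with this transfer matrix and $k$ disturbances satisfies $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$ for some $\gamma>0$ if and only if $e_k(G_1-G_2)^2<2\delta$.*

*Proof.* Suppose $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$. By [1, Lemma 3], (2) then holds with $d_2$ a stabilizing static feedback of $(x_1,x_2)$. For $d_1=0$, this gives $d_2=K_1u_1+K_2u_2$ with $K_1,K_2\in RH_\infty$. Taking $u_2=0$ yields $\|G_1-H_2K_1\|_\infty^2<\gamma+\delta$. Taking $u_2=u_1$ yields $\|G_1-G_2-H_2(K_1+K_2)\|_\infty^2<2\delta$.

For the converse, note that $H$ may be taken strictly proper in Definition 2 when $G$ is strictly proper. Indeed, for $\phi=1/(1+\tau s)$ we have
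$$G-\phi HK=(1-\phi)G+\phi(G-HK),$$
and the first term tends to zero in norm as $\tau\downarrow0$. In both cases below, let $\Sigma_2$ be a stable realization of $[\,G_2\ \ H\,]$ and take $d_2=Kv$.

For a), choose $\|G_1-HK\|_\infty^2<\gamma+\delta$. Put $t=\gamma/(\gamma+\delta)$, $G_2=tG_1$, and $v=u_1-tu_2$. Then
$$y_1-y_2=(G_1-HK)v+H_1d_1,$$
$$\gamma\|u_1-u_2\|^2+\delta\big(\|u_1\|^2+\|u_2\|^2\big)=(\gamma+\delta)\|v\|^2+\delta(1+t)\|u_2\|^2 .$$

For b), choose $\|G_1-G_2-HK\|_\infty^2<2\delta$ and put $v=(u_1+u_2)/2$. Then
$$y_1-y_2=(G_1-G_2-HK)v+\tfrac12(G_1+G_2)(u_1-u_2)+H_1d_1,$$
and the same quadratic form equals $2\delta\|v\|^2+(\gamma+\delta/2)\|u_1-u_2\|^2$.

Now apply $\|a+b\|^2\le(1+\kappa)\|a\|^2+(1+\kappa^{-1})\|b\|^2$, where $a$ is the term containing $v$. Take $\kappa$ small and $\mu$ large, and in b) also take $\gamma$ large. This leaves a margin that is positive definite in $(u_1,u_2)$. The margin absorbs the terms of (2) with $\varepsilon_0$ and $\eta$ once these constants are small. ∎

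**Remark 1.** Part a) limits every abstraction with $k$ disturbances. Part b) concerns a fixed nominal model, whose mismatch the disturbances must cover. Both reduce to the study of $e_k$.

## III. Lower Bounds

We first show that the singular values above the $(k+1)$-th cannot be ignored. The construction uses Horn's converse of Weyl's inequalities [11], in the following real form [12]. For any $\lambda_1\ge\dots\ge\lambda_{k+1}>0$, there is a real lower triangular matrix with these singular values whose diagonal entries all equal their geometric mean.

**Theorem 1.** *Let $\lambda_1\ge\dots\ge\lambda_{k+1}>0$ and $0<\vartheta<1$. There is a strictly proper $G\in RH_\infty$ of size $(k+1)\times(k+1)$ such that $\sigma_j(G(i\omega))\le\lambda_j$ for all $j$ and $\omega$, while*
$$e_k(G)\ge\vartheta\,(\lambda_1\cdots\lambda_{k+1})^{1/(k+1)}.$$

*Proof.* Let $T$ be the triangular matrix above, and let $g$ be its diagonal entry. The polynomial matrix $\hat G(z)=(T_{ij}z^{i-j})$ is unitarily equivalent to $T$ for $|z|=1$, and $\hat G(0)=gI$. Put $G=\hat G/(1+\tau s)$ with $\tau=\vartheta^{-1}-1$. This matrix satisfies the singular value bounds and equals $\vartheta gI$ at $s=1$. Every product $HK$ with inner dimension $k$ is singular at that point. The maximum principle gives $\|G-HK\|_\infty\ge\vartheta g$. ∎

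This obstruction is visible at one point of the right half-plane. The next one cannot be seen from the singular values at any point.

**Theorem 2.** *Let $q\ge1$, $n\ge2$, and $\varepsilon=2^{-n}$. There is a strictly proper $G\in RH_\infty$ of size $qn\times qn$ such that*
$$\|G\|_\infty\le1,\qquad f_q(G)\le\varepsilon,\qquad \sup_{\operatorname{Re}s\ge0}\sigma_{q+1}(G(s))\le n\varepsilon/2,$$
*while*
$$e_k(G)\ge\tfrac18\,\varepsilon^{\,1-q/(k+q)}\qquad\text{for all }0\le k\le q(n-1).$$

*Proof.* Let $N$ be the $n\times n$ lower shift matrix, and define
$$\hat G(z)=I_q\otimes\varepsilon(I-2zN)^{-1}=I_q\otimes\varepsilon\sum_{l=0}^{n-1}(2z)^lN^l,\qquad G=\frac{\hat G}{1+\tau s}. \tag{3}$$
Then $\|G\|_\infty\le\varepsilon(2^n-1)<1$.

The first $n-1$ columns of $I-xN$ have a tridiagonal Toeplitz Gram matrix with smallest eigenvalue
$$1+|x|^2-2|x|\cos(\pi/n).$$
This number is a lower bound for $\sigma_{n-1}(I-xN)^2$. It is at least $1$ for $|x|=2$, and at least $\sin^2(\pi/n)\ge4/n^2$ for every $x$. Since $\sigma_{q+1}(\hat G(z))=\varepsilon/\sigma_{n-1}(I-2zN)$, the two bounds on $\sigma_{q+1}$ follow.

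For $l<n$, the coefficient of $z^l$ in $\hat G$ has $q(n-l)$ singular values equal to $2^l\varepsilon$. Choose $\tau>0$ so small that, for all these $l$, the corresponding coefficient of $G$ has $q(n-l)$ singular values of at least $2^{l-1}\varepsilon$.

The coefficient of $z^l$ in $HK$ is a sum of $l+1$ matrices of rank at most $k$. Take $l=\lfloor qn/(k+q)\rfloor-1\ge0$. Then $(l+1)k\le q(n-l-1)$, so this coefficient has rank less than $q(n-l)$. Cauchy's estimate gives
$$\|G-HK\|_\infty\ge2^{l-1}\varepsilon\ge2^{qn/(k+q)-3}\varepsilon,$$
which is the claim. ∎

**Corollary 1.** *Fix $\rho>1$. There is $c_\rho>0$ with the following property. For all $q\ge1$ and all sufficiently small $\varepsilon'>0$, some strictly proper $G\in RH_\infty$ with $\|G\|_\infty\le1$ satisfies $\sigma_{q+1}(G(s))\le\varepsilon'$ for all $\operatorname{Re}s\ge0$, and yet $e_k(G)\le\rho\varepsilon'$ requires*
$$k\ge c_\rho\,q\,\frac{\log(1/\varepsilon')}{\log\log(1/\varepsilon')}.$$

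*Proof.* Apply Theorem 2 with the least $n\ge2$ such that $n2^{-n-1}\le\varepsilon'$. For small $\varepsilon'$, we have $\varepsilon'<n2^{-n}$, and $n$ is comparable to $\log(1/\varepsilon')$. If $e_k(G)\le\rho\varepsilon'$, then either $k>q(n-1)$ or $2^{qn/(k+q)}\le8\rho n$. In both cases, $k\ge qn/\log_2(8\rho n)-q$. ∎

## IV. Upper Bound

We now show that the loss found above is the worst possible. For $G\in H_\infty$ and $\varepsilon>0$, define
$$\Lambda_\varepsilon(G)=\operatorname*{ess\,sup}_{z\in\mathbb T}\ \sum_j\log_+\frac{\sigma_j(G(z))}{\varepsilon}.$$

The main step is the following corona theorem modulo low rank. Its proof is in Appendix A.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\Lambda\ge1$, and let $\Phi\in H_\infty$ be an $m\times m$ matrix with $\|\Phi\|_\infty\le1$ and*
$$\operatorname{tr}\big(I-\Phi(\zeta)\Phi(\zeta)^*\big)\le\Lambda\qquad\text{for all }\zeta\in\mathbb D .$$
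*For every integer $k\ge C_0\Lambda$, there are $X,U,V\in H_\infty$ of sizes $m\times m$, $m\times k$, and $k\times m$, each of norm at most $C_0$, such that*
$$\Phi X+UV=I .$$

Lemma 1 will give the error $C_0\varepsilon$. To replace $C_0$ by any number greater than one, we use an analytic truncation in the spirit of [9]. It is proved in Appendix B.

**Lemma 2.** *For each $0<\kappa<1$, there is $c_\kappa$ with the following property. Let $M$ be a measurable positive semi-definite matrix function on $\mathbb T$ with $\|M\|_F\le b$. Then some $D\in H_\infty$ satisfies, on $\mathbb T$,*
$$\|D\|,\ \ \|M^{1/2}D\|^2,\ \ \|DM^{1/2}\|^2\ \le\ 1+\kappa,\qquad \|I-D\|_F\le c_\kappa b .$$

We can now state the upper bound.

**Theorem 3.** *For every $\rho>1$, there is a constant $C_\rho$ such that, for all $G\in RH_\infty$ and $\varepsilon>0$,*
$$k\ge C_\rho\big(1+\Lambda_\varepsilon(G)\big)\quad\Longrightarrow\quad e_k(G)\le\rho\varepsilon .$$

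*Proof. Step 1: an absolute factor.* In this step, $G$ may be any matrix in $H_\infty$. Put $\Lambda=1+2\Lambda_\varepsilon(G)$. On $\mathbb T$, let $W$ be obtained from $\varepsilon^{-2}G^*G$ by raising all eigenvalues below one to one.

Since $W$ is bounded and $W\succeq I$, spectral factorization [13] gives $W=F^*F$ with $F,F^{-1}\in H_\infty$. Put $\Phi=F^{-1}$. From $\Phi^*W\Phi=I$, we obtain
$$\|\Phi\|_\infty\le1,\qquad\|G\Phi\|_\infty\le\varepsilon .$$
The function $-2\log|\det\Phi|$ is bounded and harmonic, with boundary values $\log\det W\le\Lambda$. As $1-x\le-\log x$, it follows that $\operatorname{tr}(I-\Phi\Phi^*)\le\Lambda$ in $\mathbb D$.

Lemma 1 with $k_0=\lceil C_0\Lambda\rceil$ now gives $\Phi X+UV=I$. Hence
$$\|G-(GU)V\|_\infty=\|G\Phi X\|_\infty\le C_0\varepsilon . \tag{4}$$

*Step 2: a factor close to one.* Choose $0<\kappa\le1/4$ with $(1+\kappa)(1+2\kappa)/(1-\kappa)<\rho$. In this step, $c$ denotes constants that depend only on $\kappa$.

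The matrix $Z_0=I-\Phi X$ has rank at most $k_0$ and norm at most $1+C_0$. Therefore $\|Z_0\|_F\le c\sqrt\Lambda$. On $\mathbb T$, we also have $\|I-\Phi^*\Phi\|_F^2\le\operatorname{tr}(I-\Phi^*\Phi)\le\Lambda$. Thus
$$Y:=X-\Phi^*=(I-\Phi^*\Phi)X-\Phi^*Z_0$$
satisfies $\|Y\|_F\le c\sqrt\Lambda$ on $\mathbb T$.

Apply Lemma 2 to $|Y^*|/\kappa$ and to $|Y|/\kappa$, obtaining $D_1$ and $D_2$. At each point, $Y=|Y^*|^{1/2}R\,|Y|^{1/2}$ with $R$ unitary, so $\|D_1YD_2\|\le\kappa(1+\kappa)$. The analytic matrix
$$X'=D_1XD_2=D_1\Phi^*D_2+D_1YD_2$$
therefore satisfies
$$\|X'\|_\infty\le(1+\kappa)(1+2\kappa),\qquad\|X'-X\|_F\le c\sqrt\Lambda .$$

It follows that $Z=I-\Phi X'$ has $\|Z\|_F\le c\sqrt\Lambda$. Since $\log_+x\le x^2$, we get $\Lambda_{\kappa/C_0}(Z)\le c\Lambda$. Apply (4) to $Z$ with tolerance $\kappa/C_0$. This gives $Z=U'V'+E$ with inner dimension $k_1\le c\Lambda$ and $\|E\|_\infty\le\kappa$.

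Now $I-E=\Phi X'+U'V'$. With $H=GU'$ and $K=V'(I-E)^{-1}$, we find
$$\|G-HK\|_\infty=\|G\Phi X'(I-E)^{-1}\|_\infty<\rho\varepsilon . \tag{5}$$

*Step 3: real rational factors.* As a function of $z$, the matrix $G$ is continuous on $\overline{\mathbb D}$ and has real Taylor coefficients. Replace $H(z)$ and $K(z)$ by $H(\vartheta z)$ and $K(\vartheta z)$ with $\vartheta<1$ close to one, and then by Taylor polynomials of high degree. This preserves the strict inequality (5).

Write $H=H_a+iH_b$ and $K=K_a+iK_b$ with real polynomial matrices. Then $H_aK_a-H_bK_b$ is the average of $H(z)K(z)$ and $\overline{H(\bar z)K(\bar z)}$, both of which are within $\rho\varepsilon$ of $G$. Real polynomials in $z$ belong to $RH_\infty$. Hence $e_k(G)\le\rho\varepsilon$ for all $k\ge2k_1$. ∎

**Remark 2.** Definition 1 allows arbitrarily large matching disturbances, but Theorem 3 does not rely on them. The norm bounds in Lemma 1 carry through the proof and give $\|H\|_\infty\le C\|G\|_\infty$ and $\|K\|_\infty\le C$ with an absolute constant $C$.

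The two directions combine as follows. Let $k_\rho(q,\varepsilon)$ be the least $k$ such that $e_k(G)\le\rho\varepsilon$ for every strictly proper $G\in RH_\infty$, of any size and order, with $\|G\|_\infty\le1$ and $f_q(G)\le\varepsilon$.

**Corollary 2.** *For $\rho>1$, $q\ge1$, and $0<\varepsilon<\min(1/2,1/\rho)$,*
$$\frac{q\log(1/\varepsilon)}{\log\rho}-1\ \le\ k_\rho(q,\varepsilon)\ \le\ C'_\rho\,q\log(1/\varepsilon),$$
*where $C'_\rho$ depends only on $\rho$.*

*Proof.* Every such $G$ has $\Lambda_\varepsilon(G)\le q\log(1/\varepsilon)$, so Theorem 3 gives the upper bound.

Let $k=k_\rho(q,\varepsilon)$. If $k<q$, Theorem 1 with all $\lambda_j=1$ gives $1\le\rho\varepsilon$, which is false. Hence $k\ge q$. Apply Theorem 1 with $q$ values equal to $1$ and the others equal to $\varepsilon$. Letting $\vartheta\uparrow1$ gives $\varepsilon^{1-q/(k+1)}\le\rho\varepsilon$, which is the lower bound. ∎

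By Proposition 1, the frequency response suggests that $q$ disturbances suffice for $\gamma+\delta$ of order $\varepsilon^2$. Corollary 2 shows that a further factor of order $\log(1/\varepsilon)$ is sometimes necessary and always sufficient.

Polynomial decay rates, by contrast, are preserved.

**Corollary 3.** *Let $a>0$. If $G\in RH_\infty$ satisfies $\sigma_j(G(i\omega))\le j^{-a}$ for all $j$ and $\omega$, then $e_k(G)\le C k^{-a}$ for all $k\ge1$, where $C$ depends only on $a$.*

*Proof.* For an integer $n\ge1$ and $\varepsilon=n^{-a}$, we have $\Lambda_\varepsilon(G)\le a\sum_{j\le n}\log(n/j)\le an$. Theorem 3 gives $e_k(G)\le2n^{-a}$ whenever $k\ge C_2(1+a)n$. For $k<C_2(1+a)$, use $e_k(G)\le1$. ∎

## V. Illustrative Example

For $q=1$, the system (3) is a chain of $n$ amplifiers. Each stage has gain two, a first-order all-pass phase lag, and a weakly coupled input of its own:
$$y_j=2\,\frac{1-s}{1+s}\,y_{j-1}+\frac{\varepsilon}{1+\tau s}\,u_j,\qquad y_0=0,\qquad\varepsilon=2^{-n}.$$
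At every frequency, one disturbance could reproduce all $n$ outputs up to the error $\varepsilon$.

Suppose $n=(k+1)b$. A causal abstraction is obtained by letting disturbance $i$ stand for the signal at stage $ib$, for $i=1,\dots,k$. Let $K$ consist of the corresponding rows of $G$. Let $H$ propagate each disturbance from its stage up to the stage before the next disturbance, or to the end of the chain.

Then $G-HK$ contains only the effect of inputs entering after the most recent such stage. It is block diagonal, and its blocks have size at most $b$ and norm below $2^b\varepsilon$. Together with Theorem 2, this gives
$$2^{b-3}\varepsilon\le e_k(G)\le2^b\varepsilon .$$
Cutting the chain at equal distances is thus optimal up to a factor of eight.

For $n=24$, the frequency response gives the lower bound $f_1(G)\le\varepsilon$, and no point of the right half-plane gives more than $12\varepsilon$. Nevertheless, $e_1(G)\ge512\varepsilon$. By Proposition 1, every abstraction with one disturbance has $\gamma+\delta>2^{18}\varepsilon^2$, whatever its order.

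## VI. Conclusion

We extended the transfer matrix interpretation of (γ,δ)-similarity to abstractions with a prescribed number of disturbances. For systems of gain at most one that are within $\varepsilon$ of rank $q$ at every frequency, matching this accuracy up to a fixed factor takes $\Theta(q\log(1/\varepsilon))$ disturbances in the worst case.

Three questions remain open. We have not determined the worst-case value of $e_k$ for $k$ between $q$ and the order $q\log(1/\varepsilon)$. Under the half-plane hypothesis of Corollary 1, our bounds differ by a factor of order $\log\log(1/\varepsilon)$. Finally, Theorem 3 gives no bound on the order of the abstraction.

## Appendix

### A. Proof of Lemma 1

Near each point of $\mathbb D$, we solve the equation approximately with a random matrix, as in randomized low-rank approximation [14]. We then join the local solutions by an analytic partition of unity, a tool used by Bourgain [15]. The exponential damping in (10) is borrowed from Jones [16]. The random matrices and the partition are chosen together, so that products of different local solutions stay small.

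*1) Poisson integrals.* Dyadic arcs are obtained by repeatedly bisecting $\mathbb T$. For such an arc $Q$ of length $|Q|$, let $\zeta_Q$ be $1-|Q|$ times its midpoint. Let $P_Qf$ be the Poisson integral of $f$ at $\zeta_Q$, and put
$$h_Q(z)=\frac{|Q|^2}{|1-\bar\zeta_Qz|^2}\in(0,1],\qquad z\in\mathbb T .$$
Note that $\int h_Q\le|Q|$. The following standard facts (see [17, Chapters I and VI]) hold with an absolute constant $c\ge1$.

**(P1)** If $Q\subseteq J$, then $P_Q(-\log h_J)\le4$. Moreover, for each $\zeta\in\mathbb D$, there is a dyadic $Q$ such that the Poisson integral at $\zeta$ of every $f\ge0$ is at most $cP_Qf$.

The first claim holds because $-\log h_J$ extends harmonically to $\mathbb D$ and $|1-\bar\zeta_J\zeta_Q|\le6|J|$. The second is Harnack's inequality.

**(P2)** Suppose that a family $\mathcal J$ of dyadic arcs satisfies $\sum_{J\in\mathcal J,\,J\subseteq Q'}|J|\le3|Q'|$ for every dyadic $Q'$. Then, for every dyadic $Q$,
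$$\sum_{J\in\mathcal J,\ |J|\le|Q|}P_Qh_J\le c .$$

Indeed, $P_Qh_J\le4|J||Q|/|1-\bar\zeta_J\zeta_Q|^2$. Group the arcs $J$ by the dyadic arc of length $|Q|$ containing them. If $l$ arcs of that length separate a group from $Q$, the group contributes $O((1+l)^{-2})$.

**(P3)** Let $f\ge0$ and $t>0$. Disjoint dyadic arcs $Q\subseteq J$ with $P_Qf>t$ have total length at most $c|J|P_Jf/t$.

To see this, split $f$ into its part on the threefold enlargement of $J$ and the rest. The rest contributes $O(P_Jf)$ to $P_Qf$. The first part has integral $O(|J|P_Jf)$. If $t$ is at most a constant times $P_Jf$, the claim is trivial. Otherwise, apply the weak-type maximal inequality to the first part.

*2) Gaussian estimates.* Assume $k\ge\Lambda$, and put
$$\nu=\sqrt{\Lambda/k}\le1,\qquad \|M\|_*=\|M\|+\|M\|_F/\sqrt\Lambda .$$
Let $\Omega$ be a real $m\times k$ matrix with independent $N(0,1/k)$ entries. For fixed real $S$ and $T$, [14, Proposition 10.1] gives
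$$\mathbb E\|S\Omega T\|\le\big(\|S\|\|T\|_F+\|S\|_F\|T\|\big)/\sqrt k .$$
For complex $S$ and $T$, this holds with an extra factor of four, by splitting into real and imaginary parts.

Also $\mathbb E\|Z\Omega\|_F^2=\|Z\|_F^2$. For fixed complex $Z$, $S$, and $T$, of sizes $m\times m$, $m\times k$, and $k\times m$, we therefore have
$$\mathbb E\|Z\Omega\|_*\le5\|Z\|_*,\qquad\mathbb E\|\Omega^TZ\|_*\le5\|Z\|_*, \tag{6}$$
$$\mathbb E\|S\Omega^TZ\|\le4\nu\|S\|_*\|Z\|_*,\qquad\mathbb E\|Z\Omega T\|\le4\nu\|Z\|_*\|T\|_* . \tag{7}$$

Let $\Omega'$ be an independent copy of $\Omega$. Then $\Omega\Omega^T-\Omega'\Omega'^T=\Omega_+\Omega_-^T+\Omega_-\Omega_+^T$, where $\Omega_\pm=(\Omega\pm\Omega')/\sqrt2$ are again independent copies. Since $\mathbb E\,\Omega'\Omega'^T=I$, Jensen's inequality together with (6) and (7) yields
$$\mathbb E\|Z\Omega\Omega^TZ-Z^2\|\le2\,\mathbb E\|Z\Omega_+\Omega_-^TZ\|\le40\nu\|Z\|_*^2 . \tag{8}$$

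*3) Local solutions.* We will select dyadic arcs $J_0=\mathbb T,J_1,J_2,\dots$, and we abbreviate $h_n=h_{J_n}$ and $\zeta_n=\zeta_{J_n}$. When $J_n$ is selected, we attach to it a matrix $\Omega_n$ and a function $g_n\ge1$ on $\mathbb T$, as follows. Define
$$Z_n(z)=I-\Phi(z)\Phi(\zeta_n)^*,\qquad U_n=Z_n\Omega_n,\qquad V_n=\Omega_n^TZ_n .$$
Then $\|Z_n\|\le2$. Expanding the square and using the mean value property gives
$$P_{J_n}\|Z_n\|_F^2\le m-2\|\Phi(\zeta_n)\|_F^2+\|\Phi(\zeta_n)\|_F^2\le\Lambda .$$
Hence
$$P_{J_n}\|Z_n\|_*^2\le10 . \tag{9}$$

For $j<n$, introduce the weights
$$a_j^{(n)}=\frac{h_j}{g_j}\exp\Big(-\sum_{j<l<n}h_l\Big). \tag{10}$$
Since $h\le2(1-e^{-h})$ for $0\le h\le1$, a telescoping sum gives
$$\sum_{j<n}a_j^{(n)}g_j\le2 . \tag{11}$$
Now set
$$g_n=1+\|U_n\|_*+\|V_n\|_*+\frac1\nu\Big(\|U_nV_n-Z_n^2\|+\sum_{j<n}a_j^{(n)}\big(\|U_jV_n\|+\|U_nV_j\|\big)\Big). \tag{12}$$

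Keep the earlier choices fixed, and let $\Omega_n$ be Gaussian. By (6)–(8), (11), and $\|U_j\|_*+\|V_j\|_*\le g_j$, we have pointwise
$$\mathbb E\,g_n\le1+18\|Z_n\|_*+40\|Z_n\|_*^2 .$$
By (9), $\mathbb E\,P_{J_n}g_n\le500$. Fix a value of $\Omega_n$ with $P_{J_n}g_n\le500$. Jensen's inequality then gives
$$P_{J_n}\log g_n\le7 . \tag{13}$$

*4) Selection of the arcs.* Put $t_0=2c(7+c)$. At any stage, let
$$F_i=\log g_i+\sum_{j>i}h_j,$$
where the sum runs over the arcs selected so far. These functions can only increase as the selection proceeds.

Examine the dyadic arcs $Q\ne\mathbb T$ one at a time, in order of non-increasing length. Let $J_i$ be the smallest selected arc containing $Q$. If $P_QF_i>t_0$, select $Q$ and call it a child of $J_i$.

We claim that, at every stage,
$$\sum_{J_j\subseteq Q}|J_j|\le2|Q|\qquad\text{for all dyadic }Q . \tag{14}$$
This holds initially. If it holds before a selection, then afterwards it holds with $3$ in place of $2$. By (P2) and (13), we then have $P_{J_i}F_i\le7+c$ for every $i$.

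The children of $J_i$ are disjoint, and each satisfies $P_QF_i>t_0$. By (P3), their total length is at most $|J_i|/2$. Summing over generations restores (14).

*5) A partition of unity.* From now on, $F_i$ refers to the complete, finite or infinite, family of selected arcs. It is integrable by (14). Put $a_i=h_ie^{-F_i}$. Then $0<a_i\le1$ and $a_i\le a_i^{(n)}$ for $n>i$. The telescoping argument for (11) also gives
$$\sum_ia_ig_i\le2\quad\text{on }\mathbb T . \tag{15}$$

Let $Q$ be any dyadic arc, and let $J_i$ be the smallest selected arc containing it. If $Q=J_i$, then $P_QF_i\le7+c$. Otherwise, $Q$ was examined and rejected, and all arcs selected later are no longer than $Q$. In that case, (P2) gives $P_QF_i\le t_0+c$. In both cases, (P1) yields
$$P_Q(-\log a_i)\le4+t_0+c .$$

Let $\alpha_i$ be the outer function with modulus $a_i$ on $\mathbb T$. By (P1) and (15),
$$\sup_i|\alpha_i(\zeta)|\ge e^{-c(4+t_0+c)},\qquad\sum_i|\alpha_i(\zeta)|^4\le2\qquad(\zeta\in\mathbb D).$$

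We now use the corona theorem for sequences [18] (see also [10]). It states that, if $\varphi_i\in H_\infty$ and $0<\delta_0\le\sum_i|\varphi_i|^2\le2$ in $\mathbb D$, then there are $\beta_i\in H_\infty$ with $\sum_i\varphi_i\beta_i=1$ and with $\sum_i|\beta_i|^2$ bounded in terms of $\delta_0$ alone. Taking $\varphi_i=\alpha_i^2$, we obtain
$$\sum_i\alpha_i^2\beta_i=1,\qquad\|\beta_i\|_\infty\le c_1,$$
with an absolute constant $c_1\ge1$.

*6) The global solution.* Define
$$U=\sum_n\alpha_nU_n,\qquad V_0'=\sum_n\alpha_n\beta_nV_n,\qquad X_0=\sum_n\alpha_n^2\beta_n\,\Phi(\zeta_n)^*(I+Z_n).$$
By (15), the sums of the norms of the terms are bounded on $\mathbb T$ by $2$, $2c_1$, and $6c_1$, respectively. The series therefore converge in $L^1(\mathbb T)$ to functions in $H_\infty$ with these bounds.

Since $\Phi\,\Phi(\zeta_n)^*(I+Z_n)=I-Z_n^2$, we have $\Phi X_0+UV_0'=I+E$, where
$$E=\sum_n\alpha_n^2\beta_n\big(U_nV_n-Z_n^2\big)+\sum_n\sum_{j<n}\alpha_j\alpha_n\big(\beta_nU_jV_n+\beta_jU_nV_j\big).$$
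Using $a_n\le1$, $a_j\le a_j^{(n)}$, (12), and (15), we obtain on $\mathbb T$
$$\|E\|\le c_1\nu\sum_na_ng_n\le2c_1\nu .$$

Take $C_0=16c_1^2$. For $k\ge C_0\Lambda$, we then have $\|E\|_\infty\le1/2$. The matrices $X=X_0(I+E)^{-1}$, $U$, and $V=V_0'(I+E)^{-1}$ have the required properties. ∎

### B. Proof of Lemma 2

We may assume $b>0$. Choose $r\ge4$ with $1/\cos(\pi/r)\le1+\kappa$. A tilde denotes the conjugate function. We use two constructions.

First, let $u\ge0$ be a scalar function in $L^r(\mathbb T)$. Put $v=u^{r/2}$ and $w=(v+i\tilde v)^{2/r}$, with $w=0$ if $u=0$. Then $w\in H_r$, and
$$|w|\ge u,\qquad\operatorname{Re}w\ge|w|\cos(\pi/r),\qquad\|w\|_{L^r}\le2\|u\|_{L^r}. \tag{16}$$

Second, let $S$ be a Hermitian matrix function in $L^r(\mathbb T)$. Then $\Psi=S+i\tilde S$ belongs to $H_r$ and has Hermitian part $S$. The theorem of M. Riesz holds for Hilbert-space-valued functions, so the $L^r$ norm of $\|\Psi\|_F$ is at most $c_r$ times that of $\|S\|_F$. The constant $c_r$ does not depend on the dimension.

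Start with $w_0=1$. Given $w_j$, let $\Psi_j$ come from the second construction with $S=|w_j|M$. Let $w_{j+1}$ come from the first construction with $u=\|\Psi_j\|_F/(4c_rb)$. Then $\|w_{j+1}\|_{L^r}\le\frac12\|w_j\|_{L^r}$.

Consequently, $w=\sum_jw_j$ and $\Psi=\sum_j\Psi_j$ converge in $H_r$. Put $\chi=\sum_j|w_j|\ge1$. By (16), on $\mathbb T$,
$$|w|\le\chi,\qquad\|\Psi\|_F\le4c_rb\,\chi,$$
and $T=wI+\Psi$ satisfies
$$\tfrac12(T+T^*)\succeq\chi\big((1+\kappa)^{-1}I+M\big). \tag{17}$$

By the Poisson formula, the Hermitian part of $T$ is at least $(1+\kappa)^{-1}I$ throughout $\mathbb D$. Hence $T^{-1}\in H_\infty$, and (17) gives $\|T^{-1}\|\le(1+\kappa)/\chi$ on $\mathbb T$.

The matrix $D=wT^{-1}$ lies in $H_r$ and has boundary norm at most $1+\kappa$, so it lies in $H_\infty$. Moreover,
$$\|I-D\|_F=\|\Psi T^{-1}\|_F\le4c_r(1+\kappa)b .$$

Finally, let $x$ be a unit vector and $y=T^{-1}x$. By (17),
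$$\chi\|M^{1/2}y\|^2\le\operatorname{Re}(y^*Ty)\le\|y\|\le(1+\kappa)/\chi .$$
Since $|w|\le\chi$, this gives $\|M^{1/2}D\|^2\le1+\kappa$. The same argument with $T^*$ in place of $T$ gives $\|DM^{1/2}\|^2\le1+\kappa$. ∎
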